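# Computing Shapley Effects of Bayesian Additive Regression Trees under Dependent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley effects apportion the variance of a function among its inputs, and they keep their meaning when the inputs are dependent. For a fitted Bayesian Additive Regression Trees model the required integrals have a closed form under independence. The dependent case has been left to Monte Carlo, whose cost is exponential in the number of correct digits. This article gives deterministic algorithms whose cost is polynomial in the number of inputs, the size of the ensemble and the number of digits. They cover polynomially conditioned Gaussian copulas of bounded treewidth, including factor and autoregressive models, and latent tree models with a bounded number of states, including mixtures and hidden Markov models. The article also locates the limits of such computation under standard complexity assumptions. For latent trees, our exponent is optimal up to a constant factor. For Markov random fields of unrestricted resolution, we characterize the tractable classes of graphs. For a single density tree, the problem is #P-hard.

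## 1 Introduction

Global sensitivity analysis asks how much of the variability of an output is due to each input. Sobol' indices answer this question when the inputs are independent. Shapley effects (Owen, 2014; Song et al., 2016) answer it under any input distribution, since they are always nonnegative and always sum to the output variance. Dependence is the main reason to use them.

Dependence is also what makes them hard to compute. Formulas are known in special cases (Owen and Prieur, 2017), and for linear Gaussian models the sum over all $2^p$ subsets of the $p$ inputs shrinks when the inputs form small independent groups (Broto et al., 2019). Ballester-Ripoll and Leonelli (2022) reduce individual Sobol' indices in a graphical model to inference in a larger network, which need not be tractable. General methods rely on sampling (Song et al., 2016; Hirono and Goda, 2026) and need on the order of $4^N$ draws for $N$ correct binary digits.

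When the function is observed with noise, Horiguchi and Pratola (2023) fit Bayesian Additive Regression Trees (BART; Chipman et al., 2010) and estimate the Shapley effects of each posterior draw. Their contraction theorem allows dependent inputs, but their implementation of the closed forms of Horiguchi et al. (2021) requires independence. They find that Monte Carlo integration adds substantial variability and can give negative effects. They leave exact computation under dependence as an open problem and suggest learning the input distribution with a density tree.

The obstacle is a division. A conditional expectation is a ratio whose denominator is a marginal density, and the reciprocal of a marginal does not inherit the factorization of the model. Work on the related local SHAP values gives little encouragement. Van den Broeck et al. (2022) prove an NP-hardness result already for naive Bayes distributions. Positive results concern Markov chains (Marzouk and de la Higuera, 2024), or games that are sums of products, such as the path-dependent game of a tree (Mohammadi et al., 2026; Wettenstein et al., 2026).

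This article removes the obstacle for three families of input distributions and ensembles of any size and depth. To our knowledge, Theorems 1 and 2 are the first algorithms polynomial in both $p$ and $N$ for Shapley effects under factor, autoregressive, mixture or hidden Markov dependence. Theorem 3 classifies Markov random fields. Their tractability is governed by the maximum number of leaves of a spanning tree, whereas that of marginal probabilities is governed by treewidth. Theorem 4 shows that the density-tree proposal cannot give an efficient exact method in general, unless P = NP.

Section 2 fixes notation and describes the input models. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Review

The statistical setting is the random-design regression
$$Y_i=f_0(\mathbf X_i)+\varepsilon_i,\qquad \mathbf X_i\sim\pi,\qquad \varepsilon_i\sim \mathcal N(0,\sigma_0^2),\qquad i=1,\dots,n,$$
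where $\pi$ is a distribution on $[0,1]^p$. We write $[p]=\{1,\dots,p\}$, and $\tau=6.283\ldots$ for the circumference of the unit circle.

### 2.1 BART

A BART posterior draw is a sum of regression trees. Listing the leaves of all its trees gives
$$f=\sum_{\ell=1}^K\mu_\ell 1_{A^\ell},\tag{1}$$
where each $A^\ell$ is a box, that is, a product of intervals. We use nothing else about $f$, so the results also apply to random forests and boosted trees. A *stump* is one tree with one split.

### 2.2 Shapley effects

For $P\subseteq[p]$ let $\Psi_{P,\pi}(f)=\mathbb E_\pi[\mathbb E_\pi\{f(\mathbf X)\mid\mathbf X_P\}^2]$. The *cost* of $P$ is the explained variance $c_{P,\pi}(f)=\Psi_{P,\pi}(f)-\Psi_{\emptyset,\pi}(f)$. The $j$th Shapley effect is
$$S_{j,\pi}(f)=\sum_{P\subseteq[p]\setminus\{j\}}\frac{|P|!\,(p-|P|-1)!}{p!}\{\Psi_{P\cup\{j\},\pi}(f)-\Psi_{P,\pi}(f)\}.\tag{2}$$
The weight of $P$ is the probability that $P$ is the set of predecessors of $j$ in a random ordering of the inputs. Strictly increasing transformations of individual inputs leave these quantities unchanged. The models below therefore restrict only the copula of a continuous input vector.

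### 2.3 Input distributions

**Gaussian copulas.** Let $\mathbf Z\sim\mathcal N(0,Q^{-1})$ have $q\ge p$ coordinates. The inputs are strictly increasing functions of $Z_1,\dots,Z_p$, and the other coordinates are latent. The cutpoints of $f$ are specified on the scale of $\mathbf Z$. The eigenvalues of $Q$ lie in $[1/\kappa,\kappa]$ for a given integer $\kappa\ge2$.

The graph of the model joins $j\ne l$ when $Q_{jl}\ne0$. Its *treewidth* is the least $w$ for which the vertices can be deleted one at a time, each having at most $w$ remaining neighbors, which are then joined to one another.

**Latent trees.** Take a rooted binary tree with $p$ leaves, unrelated to the trees in $f$. Each node $v$ carries a hidden state $H_v\in[r]$. The root state has law $\nu$. Given $H_v=h$, the states of the two children of $v$ are drawn from a kernel $\Gamma_v(\cdot,\cdot\mid h)$. Given its state $h$, leaf $j$ emits $X_j$ from a histogram density $e_j(\cdot\mid h)$ with any number of bins. We call $r$ the *width*. No positivity or mixing condition is imposed.

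**Markov random fields.** For a graph $G$ on $[p]$, the density is proportional to $\prod_F\psi_F(\mathbf x_F)$. The product is over cliques, and each $\psi_F\ge0$ is piecewise constant on a grid of any resolution. For a vertex set $C$, let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$. Define
$$b(G)=\max\{|\partial C|:\ C\text{ induces a connected subgraph}\}.$$
If $G$ is connected and has at least three vertices, $b(G)$ is the maximum number of leaves of a spanning tree.

### 2.4 Model of computation

All parameters, tables and cutpoints are rationals written in binary, and $L\ge \max\{p,2\}$ is the total length of the description of $(f,\pi)$. To compute a number *to $N$ bits* is to return a rational within $2^{-N}$ of it. Time counts bit operations, and *polynomial time* means polynomial in $L+N$. Constants in $O(\cdot)$ exponents are absolute. Running times assume $\sum_\ell|\mu_\ell|\le1$. Otherwise rescaling adds $\lceil2\log_2\sum_\ell|\mu_\ell|\rceil$ to $N$.

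We use two standard hypotheses. The exponential time hypothesis (ETH) is equivalent to the existence of $s>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{sm})$ (Impagliazzo et al., 2001). The hypothesis $\mathrm{FPT}\ne\mathrm{W}[1]$ says that no algorithm detects a $k$-clique in an $m$-vertex graph in time $g(k)m^{O(1)}$ for a computable $g$.

## 3 Main results and computation of Shapley effects

### 3.1 Consistency result

We first record that it suffices to compute with an estimated input distribution $\hat\pi$. Let $d_{TV}(\hat\pi,\pi)=\sup_E|\hat\pi(E)-\pi(E)|$.

**Proposition 1.** *If $|f|,|f_0|\le M$ and $\tilde S_j$ is $S_{j,\hat\pi}(f)$ computed to $N$ bits, then*
$$\max_{j\in[p]}|\tilde S_j-S_{j,\pi}(f_0)|\le4M\|f-f_0\|_{2,\pi}+8M^2d_{TV}(\hat\pi,\pi)+2^{-N}.$$

The first term is essentially the Lipschitz bound of Horiguchi and Pratola (2023). Suppose that a posterior supported on uniformly bounded functions contracts in $L^2(\pi)$ at rate $\epsilon_n$, as in the random-design theory of Jeong and Ročková (2023). Then all $p$ computed effects contract together at rate $\epsilon_n+d_{TV}(\hat\pi,\pi)+2^{-N}$. The same data may be used for both fits.

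### 3.2 Shapley effect computation

Each algorithm below is deterministic. It takes any $f$ of the form (1) and returns all $p$ Shapley effects, together with any specified cost $c_{P,\pi}(f)$.

**Theorem 1 (Gaussian copulas).** *Under a Gaussian copula of treewidth $w$, these quantities can be computed to $N$ bits in time $L^{O(1)}(q\kappa N)^{O(w+1)}$.*

**Theorem 2 (Latent trees).**

*(a) Under a latent tree of width $r$, these quantities can be computed to $N$ bits in time $L^{O(1)}(N+\log L)^{O(r)}$.*

*(b) Under ETH there is $c>0$ such that, for every $r\ge3$, no algorithm computes Shapley effects at width $r$ to $N$ bits in time $O((L+N)^{cr})$. This holds even if $f$ is a stump and $\pi$ is a mixture of $r$ product distributions.*

For a fixed number of digits, the width thus affects the dependence on $p$ and $K$ only through logarithmic factors. The method has two further consequences.

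**Corollary 1.** *Fix the width $r$. The following can be done in polynomial time.*

*(a) Decide whether $S_{j,\pi}(f)=0$, and otherwise compute it with relative error $2^{-N}$.*

*(b) At a rational point $\mathbf x$ of positive density, compute to $N$ bits the conditional SHAP values, which are the Shapley values of the game $P\mapsto\mathbb E_\pi\{f(\mathbf X)\mid\mathbf X_P=\mathbf x_P\}$.*

Part (b) includes naive Bayes distributions. It does not conflict with Van den Broeck et al. (2022), whose reduction encodes a number-partitioning instance in the log-odds. The probabilities in that reduction need exponentially many binary digits.

When the resolution of the dependence model is unrestricted, the graph must do all the work. The next theorem says exactly when it can.

**Theorem 3 (Markov random fields).**

*(a) Under a Markov random field on $G$, the Shapley effects and any specified cost can be computed exactly, as rational numbers, in time $L^{O(b(G)+1)}$.*

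*(b) Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal G$ be a recursively enumerable class of graphs. Shapley effects under Markov random fields on graphs in $\mathcal G$ can be computed to $N$ bits in polynomial time if and only if $\sup_{G\in\mathcal G}b(G)<\infty$. The same criterion holds if $f$ is restricted to stumps.*

The form of (b) follows the treewidth classifications of Dalmau and Jonsson (2004) and Grohe (2007) for constraint satisfaction. The criterion here is much stricter. A star has treewidth one and $b(G)=p-1$.

### 3.3 Intractable input distributions

A *density tree* is a density that is constant on the leaves of one axis-aligned tree.

**Theorem 4.**

*(a) Computing a cost or a Shapley effect of a stump to $N$ bits is #P-hard, and approximating it within any constant factor is NP-hard, in each of three families: strictly positive density trees of depth $O(\log p)$, Markov random fields on stars, and second-order Markov chains.*

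*(b) For Gaussian copulas with $\kappa=2$ and unrestricted graph, computing the Shapley effects of one box indicator to $N$ bits is NP-hard.*

In each family in (a), box probabilities and individual conditional expectations are easy to compute. The difficulty lies in averaging the squares of the latter.

### 3.4 Sum over subsets and cost calculation

For boxes $A,A'$ and $\mathbf t\in[0,1]^p$, put
$$J_P(A,A')=\mathbb E_\pi\{\pi(A\mid\mathbf X_P)\,\pi(A'\mid\mathbf X_P)\},\qquad J_{\mathbf t}=\sum_{P\subseteq[p]}\prod_{j\in P}t_j\prod_{j\notin P}(1-t_j)\,J_P.\tag{3}$$
The multilinear extension of Owen (1972) reduces (2) to polynomially many values of $J_{\mathbf t}$. The three algorithms differ in how they handle the marginal density in the denominator of $J_P$.

For Gaussian inputs, the reciprocal of a marginal is, up to a determinant, the integral of the reciprocal joint density along imaginary directions. Both pieces factorize over the original graph. Writing the determinant with anticommuting variables is a device from mathematical physics (Efetov, 1983).

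For latent trees, we replace the exponentially many observation patterns below each node by a short list with nonnegative weights. The list preserves enough moments to reproduce the reciprocal, whatever is observed elsewhere. This combines the recombination of Litterer and Lyons (2012) with the grouping of likelihood ratios that Feng et al. (2024) use to approximate total variation distances.

For Markov random fields, the denominator factorizes over the connected components of the unobserved inputs. When $b(G)$ is bounded, only polynomially many components and boundary values can occur.

## 4 Examples

### 4.1 Gaussian dependence

A stationary Gaussian autoregression of order $k$ with fixed coefficients has $w\le k$ and bounded $\kappa$. A model with $k$ latent factors, unit variances and idiosyncratic variances bounded away from zero has $w\le k$ and $\kappa=O(p)$. Theorem 1 gives polynomial time in both cases for fixed $k$. In particular it covers inputs with a common correlation in $(0,1)$, where every pair is dependent.

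### 4.2 Mixtures and Bayesian networks

Mixtures of $r$ products of histograms, and hidden Markov models with $r$ states and histogram emissions, have width $r$. Suppose instead that the inputs are conditionally independent given their levels, and that the levels take $k$ values and follow a Bayesian network of treewidth $w$. Taking the configurations of junction-tree bags as hidden states gives width at most $k^{w+1}$.

For two components the gain can be seen in a formula. Let the density be $\nu_1\prod_je_{j1}+\nu_2\prod_je_{j2}$ with all factors positive. The Fourier transform of the hyperbolic secant gives
$$\frac1{m_1+m_2}=\int_{\mathbb R}\frac{\chi_s(m_1,m_2)}{2\cosh(\tau s/2)}\,ds,\qquad \chi_s(m_1,m_2)=m_1^{-1/2+\mathrm is}m_2^{-1/2-\mathrm is}.$$
Since $\chi_s$ is multiplicative, the $2^p$ multiple integrals in (3) collapse to
$$J_{\mathbf t}=\sum_{h,h'=1}^2\nu_h\nu_{h'}\int_{\mathbb R}\frac{\chi_s(\nu_1,\nu_2)}{2\cosh(\tau s/2)}\prod_{j=1}^p\Big\{t_j\int_{A_j\cap A_j'}e_{jh}e_{jh'}\chi_s(e_{j1},e_{j2})+(1-t_j)\int_{A_j}e_{jh}\int_{A'_j}e_{jh'}\Big\}ds.$$

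### 4.3 Markov chains

Paths and cycles have $b(G)\le2$. Theorem 3 therefore gives exact Shapley effects under first-order Markov chains of any resolution, and under independent collections of such chains. One more step of memory makes the problem #P-hard. Second-order chains become tractable again if they have a bounded number of levels, or if they are Gaussian with polynomially bounded $\kappa$.

## 5 Discussion

The computational question of Horiguchi and Pratola (2023) has a positive answer, to any prescribed precision, for several standard models of dependence. It has a negative answer for unrestricted density trees. The choice of input model thus matters for computation as well as for fit, and Proposition 1 bounds the price of choosing a tractable approximation.

These are complexity results. We have not implemented the algorithms or optimized their polynomial degrees, and sampling may well be faster when two or three digits suffice. Theorems 1 and 2 give arbitrary precision rather than closed forms. We do not know whether the dependence on $\kappa$ in Theorem 1 can be made polylogarithmic, or whether dense Gaussian dependence remains hard for trees of bounded depth.

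## References

Arnborg, S., Corneil, D. G. and Proskurowski, A. (1987). Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic Discrete Methods* 8.

Baldoni, V., Berline, N., De Loera, J. A., Köppe, M. and Vergne, M. (2011). How to integrate a polynomial over a simplex. *Math. Comp.* 80.

Ballester-Ripoll, R. and Leonelli, M. (2022). Computing Sobol indices in probabilistic graphical models. *Reliab. Eng. Syst. Saf.* 225.

Broto, B., Bachoc, F., Depecker, M. and Martinez, J.-M. (2019). Sensitivity indices for independent groups of variables. *Math. Comput. Simulation* 163.

Chan, T. M. (2010). A (slightly) faster algorithm for Klee's measure problem. *Comput. Geom.* 43.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.

Dalmau, V. and Jonsson, P. (2004). The complexity of counting homomorphisms seen from the other side. *Theoret. Comput. Sci.* 329.

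Efetov, K. B. (1983). Supersymmetry and theory of disordered metals. *Adv. Phys.* 32.

Feng, W., Liu, L. and Liu, T. (2024). On deterministically approximating total variation distance. *SODA*.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54.

Hirono, M. and Goda, T. (2026). Coupled unbiased MCMC for estimating Shapley effects under dependent inputs. arXiv:2610.36690.

Horiguchi, A. and Pratola, M. T. (2023). Estimating Shapley effects in big-data emulation and regression settings using Bayesian additive regression trees. arXiv:2304.03809.

Horiguchi, A., Pratola, M. T. and Santner, T. J. (2021). Assessing variable activity for Bayesian regression trees. *Reliab. Eng. Syst. Saf.* 207.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

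Jeong, S. and Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *J. Mach. Learn. Res.* 24.

Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22.

Marzouk, R. and de la Higuera, C. (2024). On the tractability of SHAP explanations under Markovian distributions. *ICML*.

Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K. and Chau, S. L. (2026). QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

Owen, A. B. (2014). Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.* 2.

Owen, A. B. and Prieur, C. (2017). On Shapley value for measuring importance of dependent inputs. *SIAM/ASA J. Uncertain. Quantif.* 5.

Owen, G. (1972). Multilinear extensions of games. *Management Sci.* 18.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

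Song, E., Nelson, B. L. and Staum, J. (2016). Shapley effects for global sensitivity analysis: Theory and computation. *SIAM/ASA J. Uncertain. Quantif.* 4.

Van den Broeck, G., Lykov, A., Schleich, M. and Suciu, D. (2022). On the tractability of SHAP explanations. *J. Artificial Intelligence Res.* 74.

Wettenstein, R., Mitchell, R. and Yu, P. (2026). Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

---

# SUPPLEMENTARY MATERIAL

## A Table summarizing the results

| Input distribution | Time | Limit |
|---|---|---|
| Gaussian copula, treewidth $w$ | $L^{O(1)}(q\kappa N)^{O(w+1)}$ | NP-hard for unrestricted $w$ |
| Latent tree, width $r$ | $L^{O(1)}(N+\log L)^{O(r)}$ | Exponent of order $r$ needed under ETH |
| Markov random field on $G$ | $L^{O(b(G)+1)}$, exact | W[1]-hard when $b(G)$ is unbounded |
| Density tree | No polynomial algorithm unless P = NP | #P-hard for a stump |

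## B Preliminaries for proofs

We drop $\pi$ and $f$ from the notation when they are clear.

When the density is piecewise constant, cut each axis at all breakpoints of $\pi$ and $f$. This gives $O(L)$ bins per axis. Given the bin labels, the positions within bins are independent and uniform, and $f$ depends only on the labels. We may therefore replace each input by its label.

**Lemma 1.** *If $|f|\le M$, replacing $\pi$ by $\pi'$ changes each cost and each Shapley effect by at most $8M^2d_{TV}(\pi,\pi')$.*

*Proof.* Conditional expectation is an orthogonal projection, so
$$\Psi_{P,\pi}(f)=\max_g\mathbb E_\pi(2fg-g^2),$$
where $g$ ranges over measurable functions of $\mathbf x_P$ with $|g|\le M$. The integrand lies in $[-3M^2,M^2]$. Each expectation, and hence the maximum, changes by at most $4M^2d_{TV}(\pi,\pi')$. Costs and Shapley effects are averages of differences of two such terms. ∎

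**Lemma 2.** *Let $\sum_\ell|\mu_\ell|\le1$. A cost or Shapley effect can be computed to $N$ bits, in polynomial time, from at most $2pK^2$ values $J_{\mathbf t}(A,A')$ given to $N+3$ bits. The entries of $\mathbf t$ have $O(N+\log p)$ bits. It can also be computed exactly from that many exact values, with entries of $O(1+\log p)$ bits.*

*Proof.* Expanding the square gives $\Psi_P=\sum_{\ell,\ell'}\mu_\ell\mu_{\ell'}J_P(A^\ell,A^{\ell'})$. Taking $\mathbf t\in\{0,1\}^p$ settles the costs.

Let $\Delta(s)$ be the mean of $\Psi_{P\cup\{j\}}-\Psi_P$ when each element of $[p]\setminus\{j\}$ enters $P$ independently with probability $s$. The beta integral gives $S_j=\int_0^1\Delta(s)\,ds$. The function $\Delta$ is a polynomial of degree less than $p$ with values in $[0,1]$, and it is $p$-Lipschitz by coupling. One value of $\Delta$ is a linear combination of $2K^2$ values of $J_{\mathbf t}$, with coefficients of total absolute value at most 2. Interpolation at $p$ equally spaced points proves the exact statement.

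For the approximate statement put $\epsilon=2^{-N-3}$. The $p$-point Gauss–Legendre rule integrates $\Delta$ exactly and has positive weights summing to one. Its nodes and weights can be rounded to within $\epsilon/p$ in polynomial time, keeping the nodes in $[0,1]$ and the weights nonnegative. Rounding contributes error at most $2\epsilon$, and the errors in $J_{\mathbf t}$ contribute at most $2\epsilon(1+\epsilon)$. The total is less than $8\epsilon$. ∎

The next construction underlies Theorems 3(b) and 4(a). Let $\Omega_1,\dots,\Omega_m$ be boxes in $[0,1]^k$ that include the $k$ slabs $\{x_j>1/2\}$. Let $V$ be the volume they leave uncovered.

For $0<\delta<1$, give $(H,X_1,\dots,X_k)$ the density $\delta/\Xi$ when $H=0$, and $1_{\Omega_h}(\mathbf x)/\Xi$ when $H=h\in[m]$. Here $\Xi=\delta+\sum_h\mathrm{vol}(\Omega_h)$. Divide $[0,1]$ into $m+1$ equal bins numbered from zero. Add $d\ge1$ inputs, called *copies*, that are conditionally independent and uniform on bin $H$. Any further inputs are independent of everything else. The function $f=1\{H=0\}$ is a stump on the first copy.

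**Lemma 3.** *In this construction, with $\beta=(k-1)!\,d!/(k+d)!$,*
$$\Big|\frac\Xi\delta c_{[k]}-V\Big|\le2\delta,\qquad\Big|\frac\Xi\delta S_1-\beta V\Big|\le2\delta.$$

*Proof.* If $P$ contains a copy, then $\Xi\Psi_P/\delta=1$. Otherwise
$$\frac\Xi\delta\Psi_P=\int_{[0,1]^k}\frac{\delta}{\delta+g_P(\mathbf x)}\,d\mathbf x,$$
where $g_P$ is the average of $\sum_h1_{\Omega_h}$ over the coordinates in $[k]\setminus P$. If some $j\in[k]$ is missing from $P$, its slab gives $g_P\ge1/2$, so the integral lies in $[0,2\delta]$. If $[k]\subseteq P$, then $g_P$ is integer valued and vanishes on a set of volume $V$, so the integral lies in $[V,V+\delta]$.

Up to an error in $[0,2\delta]$, the game $\Xi\Psi_P/\delta$ thus takes the values $1$, $0$ and $V$ in these three cases. This proves the first bound. In the three-valued game, input 1 contributes $V$ if it comes after inputs $2,\dots,k$ and before every copy, and contributes zero otherwise. That event has probability $\beta$. ∎

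## C Proofs of results in main text

### C.1 Proof of Proposition 1

Conditional expectation is a contraction, so
$$|\Psi_{P,\pi}(f)-\Psi_{P,\pi}(f_0)|\le\|f+f_0\|_{2,\pi}\|f-f_0\|_{2,\pi}\le2M\|f-f_0\|_{2,\pi}.$$
Apply (2), Lemma 1 and the triangle inequality. ∎

### C.2 Proof of Theorem 1

By Lemma 2 it suffices to compute one $J_{\mathbf t}(A,A')$ to within $5\epsilon$, where $\epsilon=2^{-N-6}$. Regard $A,A'$ as boxes in $\mathbb R^q$, and set $t_j=0$ for the latent coordinates. Write
$$\varphi(z)=c_Q\exp(-z^\top Qz/2),\qquad c_Q=\tau^{-q/2}(\det Q)^{1/2}.$$

**Step 1: the reciprocal of a marginal.** Fix $P$. Let $U=[q]\setminus P$ and $\Sigma=Q_{PP}-Q_{PU}Q_{UU}^{-1}Q_{UP}$. The marginal density of $\mathbf Z_P$ is
$$\varphi_P(z_P)=c_Q\,\tau^{|U|/2}(\det Q_{UU})^{-1/2}\exp(-z_P^\top\Sigma z_P/2).$$
The Gaussian Fourier transform gives
$$\int_{\mathbb R^U}\frac{dy}{\varphi(z_P,\mathrm iy)}=\frac{e^{z_P^\top Q_{PP}z_P/2}}{c_Q}\int e^{\mathrm iy^\top Q_{UP}z_P-y^\top Q_{UU}y/2}\,dy=\frac{\tau^{|U|/2}\exp(z_P^\top\Sigma z_P/2)}{c_Q(\det Q_{UU})^{1/2}}.$$
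Multiplying the two displays and rearranging yields
$$\frac1{\varphi_P(z_P)}=\frac{\det Q_{UU}}{\tau^{|U|}}\int_{\mathbb R^U}\frac{dy}{\varphi(z_P,\mathrm iy)}.\tag{4}$$
Empty determinants equal one, and $\varphi_\emptyset=1$.

**Step 2: a bounded domain.** Let $R=\lceil\{2\kappa\log(2q/\epsilon)\}^{1/2}\rceil$. Each $Z_j$ has variance at most $\kappa$, so $\mathbf Z$ leaves $[-R,R]^q$ with probability at most $\epsilon$. Intersect $A$ and $A'$ with this cube, which changes each $J_P$ by at most $2\epsilon$. By (4),
$$J_P=\frac{c_Q\det Q_{UU}}{\tau^{|U|}}\int\exp\Big(\sum_{j,l}E_{jl}\Big),\qquad E_{jl}=-\tfrac12Q_{jl}(z_jz_l+z'_jz'_l-\zeta_j\zeta_l).\tag{5}$$
For $j\in P$, the integral is over $z_j=z'_j=\zeta_j\in A_j\cap A'_j$. For $j\in U$, it is over $z_j\in A_j$, $z'_j\in A'_j$ and $y_j\in\mathbb R$, with $\zeta_j=\mathrm iy_j$.

The integrand has modulus at most $\exp\{\kappa qR^2/2-|y|^2/(2\kappa)\}$, and the prefactor is at most $\kappa^{3q/2}$. Restricting $y$ to $[-R',R']^U$ therefore changes (5) by at most
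$$\kappa^{3q/2}(2R)^{2q}e^{\kappa qR^2/2}(2\tau\kappa)^{q/2}e^{-R'^2/(4\kappa)}.$$
This is at most $\epsilon$ for an integer $R'\ge R$ of size $(q\kappa N)^{O(1)}$.

**Step 3: a polynomial integrand.** On the bounded domain, $|E_{jl}|\le B:=2\kappa R'^2$. Let $\exp_D$ be the Taylor polynomial of $\exp$ of degree $D$. For $|u|\le B$, both functions have modulus at most $e^B$, and they differ by at most $2^{-D}e^{2B}$. Replacing the integrand by $\prod_{j,l}\exp_D(E_{jl})$ changes the result by at most
$$\kappa^{3q/2}(2R')^{3q}q^2e^{(q^2+1)B}2^{-D}.$$
This is at most $\epsilon$ for some $D=(q\kappa N)^{O(1)}$. Call the resulting number $\tilde J_P$. We have $|\tilde J_P-J_P|\le4\epsilon$ for the original boxes and every $P$.

**Step 4: the determinant and the sum over subsets.** Introduce anticommuting generators $\bar\xi_j,\xi_j$ for $j\in[q]$. By the Leibniz formula, $\det Q_{UU}$ is the coefficient of $\prod_{j\in U}\bar\xi_j\xi_j$ in $\prod_{j,l\in U}(1+Q_{jl}\bar\xi_j\xi_l)$. Define
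$$\mathcal F=\prod_{(j,l):\,Q_{jl}\ne0}\exp_D(E_{jl})\,(1+Q_{jl}\bar\xi_j\xi_l).$$
Its factors have even degree in the generators, so they commute. Define two linear operations on the variables of vertex $j$.

- $\mathsf O_j$ sets $\bar\xi_j=\xi_j=0$, sets $z'_j=\zeta_j=z_j$, and integrates $z_j$ over $A_j\cap A'_j$.
- $\mathsf U_j$ extracts the coefficient of $\bar\xi_j\xi_j$, sets $\zeta_j=\mathrm iy_j$, integrates $(z_j,z'_j,y_j)$ over $A_j\times A'_j\times[-R',R']$, and divides by $\tau$.

Then $\tilde J_P=c_Q\prod_{j\in P}\mathsf O_j\prod_{j\notin P}\mathsf U_j\,\mathcal F$. Averaging over $P$ gives
$$\tilde J_{\mathbf t}=c_Q\prod_{j=1}^q\{t_j\mathsf O_j+(1-t_j)\mathsf U_j\}\,\mathcal F.\tag{6}$$

**Step 5: elimination.** Operations at different vertices commute. Each preserves evenness and commutes with multiplication by an even factor that does not involve its vertex. We may thus evaluate (6) one vertex at a time, multiplying the current factors that involve that vertex and applying its operation to their product.

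Use a deletion order of width $w$, which can be found in time $q^{O(w+1)}$ (Arnborg et al., 1987). Every product then involves at most $w+1$ vertices and has degree at most $2qD$ in each commuting variable. It has at most $\{4(2qD+1)^3\}^{w+1}$ monomials.

Keep $1/\tau$ as an indeterminate, of degree at most $q$. All coefficients are then rational, because odd powers of $\mathrm iy_j$ integrate to zero. Each is a sum of products of coefficients of the original factors, monomial integrals, and numbers $t_j$ or $1-t_j$. There are $(Lq\kappa N)^{O(1)}$ such ingredients, each of that many bits. The product of their denominators is a common denominator, and the number of summands is at most exponential in a polynomial of the same form. All intermediate numbers therefore have $(Lq\kappa N)^{O(1)}$ bits. Finally, evaluate $c_Q$ and $1/\tau$ to enough bits to add error at most $\epsilon$. ∎

### C.3 Proof of Theorem 2(a)

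**Step 1: smoothing.** Let $\delta=2^{-N-5}/p$. Replace each $\Gamma_v(\cdot\mid h)$ by
$$(1-\delta)\Gamma_v(\cdot\mid h)+\frac\delta r\sum_{h'}\Gamma_v(\cdot\mid h'),$$
and do the same to each emission density. There are fewer than $2p$ nodes, so by coupling $\pi$ moves by at most $2p\delta$ in total variation. By Lemma 1 the answers move by at most $2^{-N-1}$. By Lemma 2 it now suffices to compute $J_{\mathbf t}(A,A')$ to $N+4$ bits in the smoothed model.

**Step 2: patterns.** Independently for each $j$, reveal the label of $X_j$ with probability $t_j$ and otherwise report a blank. A *pattern* $o$ at node $v$ lists the reports from the leaves below $v$. Define vectors in $\mathbb R^r$ by
$$m_h(o)=\Pr(o\mid H_v=h),\qquad a_h(o)=\Pr(o,\ X_j\in A_j\text{ for all }j\text{ below }v\mid H_v=h),$$
and define $a'(o)$ in the same way from $A'$. Then $0\le a,a'\le m$ coordinatewise. At an internal node,
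$$m_h(o_1,o_2)=\sum_{h_1,h_2}\Gamma_v(h_1,h_2\mid h)\,m_{h_1}(o_1)\,m_{h_2}(o_2),\tag{7}$$
and the same recursion holds for $a$ and $a'$.

Discard patterns with $m=0$, and write $|m|=\sum_hm_h$. Smoothing ensures that $u=m/|m|$ has all its coordinates in $[\delta/r,1]$. At the root,
$$J_{\mathbf t}=\sum_o\frac{\langle\nu,a(o)\rangle\langle\nu,a'(o)\rangle}{\langle\nu,m(o)\rangle}.\tag{8}$$

A *rule* at $v$ is a system of weights $\lambda(o)\ge0$ with $\sum_o\lambda(o)m(o)=\mathbf 1$, the vector of ones. The constant weights $\lambda\equiv1$ form a rule. By (7), the product of rules at two siblings is a rule at their parent.

**Step 3: compression.** Fix an integer $D\ge1$. We claim that every rule $\lambda$ can be replaced by a rule $\lambda'$, supported on at most
$$n_*=\{1+\log_2(r/\delta)\}^r(r+r^2D^r)$$
of its patterns, such that for all $\omega\ne0$ and $0\le\alpha,\alpha'\le\omega$ in $\mathbb R^r$,
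$$\Big|\sum_o\{\lambda(o)-\lambda'(o)\}\frac{\langle\alpha,a(o)\rangle\langle\alpha',a'(o)\rangle}{\langle\omega,m(o)\rangle}\Big|\le2^{-D}\langle\omega,\mathbf 1\rangle.\tag{9}$$

Group the patterns by the integer vector $k$ with $2^{-k_h-1}<u_h\le2^{-k_h}$ for all $h$. There are at most $\{1+\log_2(r/\delta)\}^r$ groups. Consider the features
$$m_h\qquad\text{and}\qquad a_h\,a'_{h'}\,u^\gamma/|m|,$$
where $h,h'\in[r]$ and $u^\gamma$ is a monomial of degree less than $D$. There are at most $r+r^2D^r$ of them.

Within each group, require $\lambda'\ge0$ to give every feature the same weighted sum as $\lambda$ does. This linear system is feasible, since $\lambda$ solves it. A basic feasible solution has at most as many nonzero entries as there are equations, and one can be found in polynomial time (Schrijver, 1986). The features $m_h$ ensure that $\lambda'$ is a rule.

To prove (9), fix a group and put $z=\sum_h\omega_h2^{-k_h}$. Throughout the group, $\theta=1-\langle\omega,u\rangle/z$ lies in $[0,1/2]$, and
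$$\frac1{\langle\omega,m\rangle}=\frac1{z|m|}\sum_{i=0}^{D-1}\theta^i+\frac{\theta^D}{\langle\omega,m\rangle}.\tag{10}$$
Multiply by $\langle\alpha,a\rangle\langle\alpha',a'\rangle$. Since $\theta$ is affine in $u$, the first term becomes a linear combination of features and cancels in (9). The second term lies in $[0,2^{-D}\langle\omega,m\rangle]$. Its total over all groups, under either rule, therefore lies in $[0,2^{-D}\langle\omega,\mathbf 1\rangle]$. This proves the claim.

**Step 4: the algorithm and its error.** Start with $\lambda\equiv1$ at every leaf and compress. Working upward, form the product of the rules at the two children of a node and compress it. At the root, return (8) with each term multiplied by its weight.

At every stage, the current rules sit at nodes whose leaves partition $[p]$. Their product is a rule at the root and defines a weighted version of (8). Initially this weighted sum equals $J_{\mathbf t}$. Merging siblings does not change it.

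Consider a compression at $v$. Let $\bar o$ be a pattern for the leaves outside $v$, and let $\bar\lambda(\bar o)$ be its current product weight. Put $\omega_h(\bar o)=\Pr(\bar o,H_v=h)$. Define $\alpha_h(\bar o)$ and $\alpha'_h(\bar o)$ by also requiring the outside inputs to lie in $A$ and $A'$, respectively. Then $0\le\alpha,\alpha'\le\omega$.

By conditional independence given $H_v$, the term of (8) for $(o,\bar o)$ is exactly the fraction in (9). The compression therefore changes the weighted sum by at most
$$2^{-D}\sum_{\bar o}\bar\lambda(\bar o)\langle\omega(\bar o),\mathbf 1\rangle=2^{-D}\sum_{\bar o,o}\bar\lambda(\bar o)\lambda(o)\langle\nu,m(o,\bar o)\rangle=2^{-D}.$$
The first equality holds because $\lambda$ is a rule at $v$, and the second because the product is a rule at the root. There are fewer than $2p$ compressions, so $D=N+5+\lceil\log_2p\rceil$ suffices.

**Step 5: bit complexity.** Each compression starts from at most $n_*^2+O(L)$ patterns. Retained patterns are actual patterns of the model, so their features are rationals of $(L+N)^{O(1)}$ bits.

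Let $\Phi$ be the matrix of the linear system, taken over all groups, and let $\Phi_0$ consist of the linearly independent columns supporting $\lambda'$. On that support,
$$\lambda'=(\Phi_0^\top\Phi_0)^{-1}\Phi_0^\top\Phi\,\lambda.$$
A compression thus multiplies a common denominator of the weights by an integer of $\{n_*(L+N)\}^{O(1)}$ bits, and this bound does not depend on $\lambda$. A merge multiplies two common denominators. Bit lengths of denominators therefore add over the fewer than $2p$ nodes. The inequality $\lambda(o)m_h(o)\le1$ bounds the numerators. The total time is $\{n_*(L+N)\}^{O(1)}=L^{O(1)}(N+\log L)^{O(r)}$. ∎

### C.4 Proof of Theorem 2(b)

Take a 3-SAT formula with $m$ clauses. Introduce a binary unknown for each literal and two binary slack unknowns for each clause. Require complementary literals to sum to 1, and the literals and slacks of each clause to sum to 3. This system has $k=O(m)$ unknowns and at most $4m$ equations. It is solvable exactly when the formula is satisfiable.

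Let $d=\lfloor(r-1)/2\rfloor$. Divide the equations into $d$ groups of at most $\lceil4m/d\rceil$ each. Every left side takes values in $\{0,\dots,5\}$, so the equations of a group can be combined as the digits of one equation in base 6. We obtain an equivalent system $\ell_1(x)=\dots=\ell_d(x)=0$. Each $\ell_i$ is affine, with integer coefficients bounded by $6^{\lceil4m/d\rceil}$.

Put $\theta=8^{-k}$. Give the pair $(H,x)$, for $x\in\{0,1\}^k$, weight 1 when $H=0$ and weight $\theta^{1\pm2\ell_i(x)}$ when $H=(i,\pm)$. Let $\Xi$ be the total weight. Add the input $X_0=1\{H=0\}$, take $f=X_0$, and represent binary values by the halves of $[0,1]$.

Given $H$, the weights factorize over coordinates. The inputs therefore follow a mixture of at most $r$ products. For fixed $r$, its parameters and $\Xi$ have total length $6^{4m/d}m^{O(1)}$ and can be computed in time polynomial in that length.

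Let $P$ be the random set of predecessors of input 0. Since $\Psi_{P\cup\{0\}}=\Pr(H=0)=2^k/\Xi$,
$$2^k-\Xi S_0=\mathbb E(\Xi\Psi_P).\tag{11}$$
If there is no solution, every $x$ has some weight at least $1/\theta$. Then $\Pr(H=0\mid\mathbf X_P)\le\theta$ for every $P\subseteq[k]$, and (11) is at most $2^k\theta=4^{-k}$.

If there is a solution, it alone contributes $1/(1+2d\theta)$ to $\Xi\Psi_{[k]}$. Since $P=[k]$ with probability $1/(k+1)$, (11) is at least $1/\{2(k+1)\}$ for large $k$.

Computing $S_0$ to $6^{4m/d}m^{O(1)}$ bits thus decides satisfiability. Because $r\le4d$, an algorithm with time $O((L+N)^{cr})$ gives a decision in time $2^{O(cm+m/r)}$, up to a polynomial factor. This contradicts ETH when $c$ is small and $r\ge r_0$, for an absolute constant $r_0$. Decrease $c$ so that $cr_0<1$. For $r<r_0$ the stated time is then too short to write $N$ bits of an answer whose length is of order $L$. ∎

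### C.5 Proof of Corollary 1

(a) By orthogonality,
$$\Psi_{P\cup\{j\}}-\Psi_P=\mathbb E\big[\{\mathbb E(f\mid\mathbf X_{P\cup\{j\}})-\mathbb E(f\mid\mathbf X_P)\}^2\big].$$
Hence $S_j$ is a sum, over subsets and label vectors, of nonnegative rationals of $L^{O(1)}$ bits each. It is either zero or at least $2^{-L^{O(1)}}$. Apply Theorem 2(a) with $N+L^{O(1)}$ bits.

(b) By linearity and the quadrature of Lemma 2, it suffices to average $\pi(A\mid\mathbf x_P)$ over independent inclusions with probabilities $t_j$. Repeat Section C.3 without smoothing and with the following changes.

A pattern at $v$ is a subset $P$ of the leaves below $v$. Put $m_h(P)=\Pr(\mathbf X_P=\mathbf x_P\mid H_v=h)$, with equality meaning equality of labels. Define $a_h(P)$ by also requiring the inputs below $v$ to lie in $A$. A rule is a probability distribution on patterns, initially Bernoulli$(t_j)$ at leaf $j$. All denominators are positive because $\mathbf x$ has positive density.

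Each $u_h$ is zero or at least $2^{-L^{O(1)}}$. Setting $k_h=\infty$ in the first case gives $L^{O(r)}$ groups. Preserve the features $1$ and $a_hu^\gamma/|m|$. By (10), within a group $\langle\alpha,a\rangle/\langle\omega,m\rangle$ is a linear combination of these features plus a remainder in $[0,2^{-D}]$. Each compression therefore changes the average by at most $2^{-D}$. Step 5 applies with weights bounded by one and gives time $(L+N)^{O(r)}$. ∎

### C.6 Proof of Theorem 3

(a) Write $b=b(G)$. Pass to bin labels, absorb the bin widths into singleton factors, and scale all factors to be integers. Let $\Xi$ be the normalizing constant.

A connected set $C$ is a component of $G-\partial C$. There are therefore at most $p(p+1)^b$ connected sets, and they can be listed by trying all boundaries. Each has $L^{O(b)}$ boundary assignments $x_{\partial C}$.

Every clique meeting $C$ lies in $C\cup\partial C$, so we may define
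$$\Xi_C(x_{\partial C})=\sum_{x_C}\prod_{F\cap C\ne\emptyset}\psi_F(x_F).$$
Define $\Xi_C^A$ and $\Xi_C^{A'}$ by restricting the sum to $A_C$ and $A'_C$. Fixing the label of one vertex $v\in C$ factorizes each sum over the components of $C\setminus\{v\}$. All these tables, and $\Xi$, can thus be computed in increasing order of $|C|$.

Put $\rho_C=\Xi_C^A\Xi_C^{A'}/\Xi_C$, with $0/0=0$ and $\rho_\emptyset=1$. No clique meets two components of $[p]\setminus P$. Substituting into $J_P=\sum_{x_P}\pi(A,x_P)\pi(A',x_P)/\pi(x_P)$ gives
$$\Xi J_P=\sum_{x_P\in A_P\cap A'_P}\ \prod_{F\subseteq P}\psi_F\prod_{C\in\mathrm{comp}([p]\setminus P)}\rho_C.$$

For $U\subseteq[p]$ and fixed labels on $\partial U$, define
$$W_U=\sum_{P\subseteq U}\prod_{j\in P}t_j\prod_{j\in U\setminus P}(1-t_j)\sum_{x_P\in A_P\cap A'_P}\ \prod_{\emptyset\ne F\cap U\subseteq P}\psi_F\prod_{C\in\mathrm{comp}(U\setminus P)}\rho_C.$$
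Then $W_\emptyset=1$ and $W_{[p]}=\Xi J_{\mathbf t}$. Moreover, $W_U$ is the product of its values on the components of $U$.

Let $U$ be connected and fix $v\in U$. If $v\in P$, set $(C,E)=(\emptyset,\{v\})$. Otherwise let $C$ be the component of $v$ in $U\setminus P$, and set $E=U\cap\partial C$. In both cases $E\subseteq P$, and $P$ is unrestricted on $U'=U\setminus(C\cup E)$. No clique meets both $C$ and $U'$. Grouping the terms by $(C,E)$ gives
$$W_U=\sum_{(C,E)}\prod_{j\in E}t_j\prod_{j\in C}(1-t_j)\sum_{x_E\in A_E\cap A'_E}\rho_C\,W_{U'}\prod_{\emptyset\ne F\cap U\subseteq E}\psi_F.$$
All labels needed on the right belong to $E\cup\partial U$. Also $|E|\le\max\{b,1\}$, and the components of $U'$ are smaller than $U$. The recursion therefore takes $L^{O(b+1)}$ arithmetic operations.

Each table entry $\Xi_C(x_{\partial C})$ occurs at most once in the denominator of any term. The product of all nonzero entries and the denominators of the $t_j$ is thus a common denominator, and it has $L^{O(b+1)}$ bits. Since $\rho_C\le\Xi_C$, all values are at most $2^{L^{O(1)}}$. Lemma 2 completes the proof.

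(b) Sufficiency is part (a). For necessity we use the encoding of cliques by boxes of Chan (2010). Given a graph with $m$ vertices and an integer $k$, divide $[0,1/2]$ into equal intervals $I_1,\dots,I_m$. Take the $k$ slabs, together with the boxes
$$\{x_j\in I_a,\ x_l\in I_{a'}\}$$
for all $j<l$ and all equal or nonadjacent vertices $a,a'$. The uncovered volume $V$ is $k!(2m)^{-k}$ times the number of $k$-cliques.

If $b$ is unbounded on $\mathcal G$, enumerate $\mathcal G$ until finding a graph $G$ with a connected set $C$ such that $|\partial C|\ge k$. This takes time bounded by a computable function of $k$.

Realize the construction of Lemma 3 on $G$ as follows. Put the copies on $C$, and use edge factors to force their labels to share a value $h$. Give $h=0$ the weight $\delta$ through one singleton factor. Put $X_1,\dots,X_k$ on distinct vertices of $\partial C$. Tie each $X_j$ to one neighbor in $C$ by the indicator that $x_j$ lies in the $j$th side of $\Omega_h$, where $\Omega_0=[0,1]^k$. All other factors equal one.

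With $\delta=\beta(2m)^{-k}/16$, Lemma 3 recovers the number of cliques from $S_1$. Both $L$ and the required $N$ are at most $g(k)m^{O(1)}$ for a computable $g$. A polynomial-time algorithm would therefore give $\mathrm{FPT}=\mathrm W[1]$. ∎

### C.7 Proof of Theorem 4

(a) Take a 3-SAT formula on $k$ variables with no repeated clause. Read $x_j\le1/4$ as true and $x_j>1/4$ as false. Apply Lemma 3 to the $k$ slabs and, for each clause, the box on which it fails. Then $4^kV$ is the number of satisfying assignments.

With one copy, the distribution is a Markov random field on a star. It is also a density tree: split on the copy to determine $H$, then use at most three splits to isolate $\Omega_H$. There are $O(k^3)$ boxes, so the depth is $O(\log p)$. Mixing with the uniform distribution, with weight $\delta^2/(8\Xi)$, makes this tree strictly positive. By Lemma 1 the error bounds in Lemma 3 increase to at most $3\delta$.

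With $k$ copies, order the inputs as copy, $X_1$, copy, $X_2$, and so on. Tie each $X_j$ to the preceding copy and force consecutive copies to agree. This is a second-order Markov chain.

In every case,
$$\Big|\frac\Xi\delta S_1-\beta4^{-k}\cdot\#\{\text{satisfying assignments}\}\Big|\le3\delta.$$
Taking $\delta\le\beta4^{-k}/12$ recovers the count from polynomially many bits of $S_1$, which proves #P-hardness. Moreover, $\Xi S_1/\delta$ is at most $3\delta$ for an unsatisfiable formula and at least $\beta4^{-k}-3\delta$ otherwise. Decreasing $\delta$ makes the ratio exceed any constant. The same argument applies to $c_{[k]}$, with 1 in place of $\beta$.

(b) We recover a maximum from high moments, as do Baldoni et al. (2011). Let $\mathcal L$ be the Laplacian of a graph on $p$ vertices, and take $q=p$ and $Q=I+\mathcal L/p$. The eigenvalues of $Q$ lie in $[1,2]$. By convexity, the maximum of $g(z)=z^\top Qz$ on $[-1,1]^p$ is attained at a vertex and equals
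$$g^*=p+4\,\mathrm{MaxCut}/p\le2p.$$

Let $I_k=\int_{[-1,1]^p}g^k$. At points of the cube within sup-distance $p^{-3}$ of a maximizing vertex, $g\ge g^*-4p^{-2}$. Hence
$$p^{-3p}(g^*-4p^{-2})^k\le I_k\le2^p(g^*)^k.$$
For $k=p^4$ this gives $I_k^{1/k}=g^*+O(p^{-2}\log p)$, which determines the maximum cut for large $p$.

Let $A=[-\delta,\delta]^p$ and $\iota_k=I_k/(2^kk!)$. Expanding the density gives
$$\frac{\pi(A)}{c_Q\delta^p}=\sum_{k\ge0}(-\delta^2)^k\iota_k,\qquad\sum_{k\ge0}\iota_k\le(2e)^p.$$
For $k\le p^4$, each $\iota_k$ is an integer multiple of $1/\Lambda$, where
$$\Lambda=(2p)^{p^4}(p^4)!\,\{(2p^4+1)!\}^p$$
has polynomially many bits. Choose a rational $\delta$ of polynomial length with $\delta^2<1/\{8\Lambda(2e)^p\}$. Given the series to within $\delta^{2p^4}/(8\Lambda)$, we recover $\iota_0,\dots,\iota_{p^4}$ in turn by subtracting the known terms, rescaling and rounding.

Finally, $\sum_jS_j(1_A)=\pi(A)\{1-\pi(A)\}$ and $\pi(A)\le1/4$. Polynomially many bits of the Shapley effects therefore give $\pi(A)$ to the required accuracy, and hence the maximum cut. ∎
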